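# A KOLMOGOROV–SZEGŐ FORMULA UNDER OUTLIERS FOR GAUSSIAN PROCESSES WITH DIFFUSE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian process is to be predicted from a past in which each datum has been replaced, with probability ε, by an independent outlier. We consider processes whose spectral densities are bounded above and below and whose dependence is diffuse, that is, spread over a number of lags that tends to infinity. In this limit we find the exact optimal mean-squared error, for every fixed 0<ε<1 and every outlier distribution. Like the Kolmogorov–Szegő formula, it involves the spectral density only through the distribution of its values. We also find the limiting value of the prediction game against an unknown outlier distribution. Up to factors depending only on ε, both equal the geometric mean of the spectral density after its lowest ε-fraction has been discarded.

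## I. INTRODUCTION

The formula of Kolmogorov and Szegő identifies the one-step prediction error of a stationary Gaussian process with the geometric mean of its spectral density. When outliers occur at unknown times, the optimal predictor must weigh all their possible patterns, and the formula no longer applies. Papantoni-Kazakos, [19], posed this problem as a saddle point game for a single block of data. For long observation sequences she proposed an ad hoc extension and studied its resistance to outliers. This leaves open the best possible error with an unlimited past, and the value of the corresponding game. We determine both, at any fixed outlier frequency, in the limit of diffuse dependence. The dependence need not be weak, since the error can be an arbitrarily small fraction of the variance.

Minimax linear prediction, (see Kassam and Poor, [10]), concerns uncertainty in the spectrum. For outliers in state space models, see Masreliez and Martin, [16], and the risk bounds of Chen et al, [5]. Our formula is closer to the replica formulas for mutual information in high-dimensional regression, (see Kabashima, [9]). Those were proved for independent designs by Barbier et al, [2], for certain product designs in [4], and for rotationally invariant designs under a high-temperature condition by Li et al, [14]. Here the problem is causal, the covariance is a deterministic Toeplitz matrix, and neither high temperature nor uniqueness of a fixed point is assumed.

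Several of our tools are borrowed. The operations are a time-varying form of orthogonal message passing, [15], [20]. Their analysis follows the moment approach of Dudeja et al, [6], and Wang et al, [22], with a graph bound of Mingo and Speicher, [17]. Starting from clean data and shifting a monotone profile are ideas from spatial coupling, [11], [23], which served as a proof device in [3]. The main new step uses a conservation law. By stationarity, two information quantities at the opposite ends of an observation window have a fixed sum. Our operations asymptotically attain that sum, so they are optimal at both ends.

Section II describes the model. Section III states the main theorems and constructs the operations. Section IV gives explicit bounds and examples, and section V contains conclusions. The proofs are in the Appendix.

## II. PRELIMINARIES

For each integer $M$, the <u>nominal process</u> $\{X_n, n\in\mathbb Z\}$ is real, stationary and Gaussian, with zero mean, unit variance, correlations $r_k$, and spectral density $f_M$ with respect to $d\theta/2\pi$. We assume throughout that $c\le f_M\le C$, for constants $0<c<1<C$. We also assume that the distribution of $f_M(\theta)$, for uniform $\theta$, converges as $M\to\infty$ to a law $\nu$. Define

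$$G_M(s)=\int\log(1+sf_M)\frac{d\theta}{2\pi},\qquad G(s)=\int\log(1+sx)\,\nu(dx),\qquad \log\sigma_M^2=\int\log f_M\frac{d\theta}{2\pi}.$$

The functions $\log(1+sx)$ are uniformly Lipschitz on $[c,C]$, so $G_M-G\to0$ uniformly in $s\ge0$.

A <u>profile</u> is a sequence $\gamma:\mathbb Z\to[0,\infty]$. It describes an auxiliary experiment in which each $X_j$ is seen in independent Gaussian noise of variance $1/\gamma_j$. Let $v_n(\gamma)\in[c,1]$ be the conditional variance of $X_n$ given these observations at all $j\ne n$.

Let $\omega_M(\kappa)$ be the supremum of the decrease in $v_n(\gamma)$ obtained by setting $\gamma=\infty$ on an interval of at most $\kappa M$ sites. The supremum is over all such intervals, all $n$, and all nonincreasing profiles. The sequence of nominal processes is called <u>diffuse</u> if

$$\lim_{\kappa\to0}\limsup_{M\to\infty}\omega_M(\kappa)=0,\qquad \lim_{L\to\infty}\limsup_{M\to\infty}\sum_{k>LM}r_k^2=0. \tag{1}$$

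Thus no short stretch of data matters much for linear estimation, and neither do lags much longer than $M$. Both conditions involve covariances only. Theorem 4 gives examples for every $\nu$.

The <u>outlier model</u>, as in [19], is

$$Y_n=(1-V_n)X_n+V_nZ_n. \tag{2}$$

The $V_n$ are i.i.d. Bernoulli with mean $\varepsilon\in(0,1)$, the $Z_n$ are i.i.d. with an arbitrary law $Q$, and the three processes are independent.

More generally, we allow any fixed memoryless observation $Y_n=\varphi(X_n,\zeta_n)$, where the $\zeta_n$ are i.i.d. standard Gaussian and independent of the nominal process. Writing $(X,\zeta,Y)$ for the variables at one site, we require:

(A) $X$ is not a function of $Y$.

(B) $X$ is an $L^2$ limit of variables $E\{\psi(Y)|X\}$ with $\psi$ bounded.

Model (2) satisfies both. For (B), clip $y$ at a high level, subtract a constant and divide by $1-\varepsilon$. Nondegenerate additive i.i.d. noise, including additive outliers, also satisfies both. For (B), take $\psi(y)=t^{-1}\mathrm{Im}(e^{ity}/\chi(t))$ with $t$ small, where $\chi$ is the characteristic function of the noise.

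The optimal error is $e_M=\mathrm{mmse}(X_0\,|\,Y_j,\ j<0)$, where mmse denotes expected conditional variance. In model (2) we write $e_M(Q)$. For given $\varepsilon$, the <u>value of the prediction game</u> is

$$e_M^*=\inf_{\{g_n\}}\ \sup_Q\ \limsup_{n\to\infty}E\{[X_n-g_n(Y_1^{n-1})]^2\}.$$

The answer involves a scalar model. For $0<v\le1$, let $(X,U_v)$ be centered, jointly Gaussian and independent of $\zeta$, with $EU_v^2=EXU_v=1-v$. Thus $U_v$ is a forecast of $X$ with error $v$. With $I$ denoting mutual information, put

$$J(v)=2I(Y;U_v),\qquad m(v)=\mathrm{mmse}(X|Y,U_v),\qquad \Gamma(v)=\frac1{m(v)}-\frac1v .$$

**Lemma 1.** The function $\Gamma$ is finite, positive, continuous and nonincreasing on $(0,1]$. Moreover, $J(1)=0$ and

$$J'(v)=-\frac{\Gamma(v)}{1+v\Gamma(v)}. \tag{3}$$

## III. OPTIMAL OUTLIER RESISTANT PREDICTION

Define

$$\Phi=\sup_{s\ge0}\ \inf_{0<v\le1}\Big\{J(v)+\log(1+sv)-\int\log(1+sx)\,\nu(dx)\Big\}. \tag{4}$$

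The choices $s=0$ and $v=c$ show that $0\le\Phi\le J(c)$. By Lemma 1, there is a unique $e\in[c,1]$ such that

$$J(e)=\Phi. \tag{5}$$

**Theorem 1.** Let the nominal processes be diffuse, and let the observations satisfy (A) and (B). Then, as $M\to\infty$,

$$e_M\to e,\qquad 2I(Y_0;\,Y_j,\ j<0)\to\Phi .$$

For clean data, $J(v)=-\log v$, and (5) reduces to the classical formula $\log e=\int\log x\,\nu(dx)$. In model (2), we denote the solution of (5) by $e(\nu,Q)$.

**Theorem 2.** Let the nominal processes be diffuse, and consider model (2) with $0<\varepsilon<1$. Then

$$\lim_{M\to\infty}e_M^*=\max_Q e(\nu,Q).$$

The maximum is over all laws on the real line, and it is attained.

The rest of this section presents the three lemmas behind these theorems.

### Conservation of Information

We temporarily give the predictor the clean data $X_{\le0}$. Define

$$I_N=I(Y_N;X_{\le0},Y_1^{N-1}),\qquad I'_N=I(X_1;X_{\le0},Y_2^N\,|\,Y_1),\qquad I_\infty=I(Y_0;Y_{<0}).$$

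Let $T_N$ be the covariance matrix of $X_1^N$, and $\Sigma_N$ its conditional covariance given $X_{\le0}$. Put $\tau_N=N^{-1}\mathrm{Tr}(T_N-\Sigma_N)$. The variance of $E\{X_n|X_{\le0}\}$ is nonincreasing in $n$ and at most $c^{-1}\sum_{k\ge n}r_k^2$. Hence $\tau_N$ is nonincreasing, and (1) gives

$$\lim_{L\to\infty}\limsup_{M\to\infty}\tau_{LM}=0. \tag{6}$$

**Lemma 2.** For any memoryless observation:

(a) $2I_N+2I_N'=-\log\sigma_M^2$.

(b) $I_N$ is nonincreasing in $N$, and $0\le I_N-I_\infty\le\tau_N/(2c)$.

(c) Let $\mathcal F\subset\mathcal F'$ be σ-fields, with $Y$ independent of $\mathcal F'$ given $X$. Then, for bounded $\psi$,

$$[\mathrm{mmse}(X|\mathcal F)-\mathrm{mmse}(X|\mathcal F')]^{1/2}\le\|X-E\{\psi(Y)|X\}\|_2+\|\psi\|_\infty\sqrt{2I(Y;\mathcal F'|\mathcal F)}.$$

Part (a) is the conservation law. Parts (b) and (c) will remove the clean data.

### Construction of the Operations – Step 1

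Fix a finite grid in $[c,1]$ that contains $c$ and $1$. Fix an integer $L$, and let $N=LM$. We construct profiles $\gamma^t$ that equal $\infty$ for $n\le0$ and $0$ for $n>N$. For $1\le n\le N$, set

$$\gamma_n^0=0,\qquad \gamma_n^{t+1}=\Gamma(\bar v_n^t), \tag{7}$$

where $\bar v_n^t$ is $v_n^t=v_n(\gamma^t)$ rounded up to the grid. By stationarity, $v_n(\gamma)$ is nondecreasing in $n$ whenever $\gamma$ is nonincreasing. Induction then shows that $\gamma_n^t$ is nonincreasing in $n$ and nondecreasing in $t$.

**Lemma 3.** Assume the hypotheses of Theorem 1, and let $\eta>0$. There are a grid, integers $L,t_0$ and a number $\kappa\in(0,1)$ with the following property. For all large $M$ we have $\tau_N\le\eta$, and for some $t\le t_0$ the variances $v_n=v_n^t$ satisfy:

(a) $v_{n+k}-v_n\le\eta$ for all $n$ and all $0\le k\le\kappa M$;

(b) $|J(v_{N+1})-\Phi|\le\eta$;

(c) $\big|J(v_{N+1})+[-\log v_1-J(v_1)]+\log\sigma_M^2\big|\le\eta$.

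Since $2I(X;U_v|Y)=-\log v-J(v)$, part (c) is the scalar counterpart of Lemma 2(a).

### Construction of the Operations – Step 2

Vectors and matrices are now indexed by $\{1,\dots,2N\}$. Let $\mu_n=E\{X_n|X_{\le0}\}$ and $\Sigma=\Sigma_{2N}$. Define

$$\Lambda^t=\mathrm{diag}(\gamma^t_n),\qquad K^t=(\Sigma^{-1}+\Lambda^t)^{-1},\qquad A^t_{nj}=\frac{v_n^t}{K^t_{nn}}K^t_{nj}\,1_{\{j\ne n\}}.$$

Starting from $\hat R^0=0$, we alternate a linear and a memoryless operation:

$$\hat U^t=\mu+A^t(\hat R^t-\Lambda^t\mu),\qquad \hat R_n^{t+1}=\psi^t_{\bar v_n^t}\big(Y_n,\ a_n^t\hat U_n^t+b_n^t\xi_n^t\big)\,1_{\{n\le N\}}. \tag{8}$$

The $\xi_n^t$ are new independent standard Gaussian variables. We take $a_n^t=(1-\bar v_n^t)/(1-v_n^t)$, with $0/0=0$, and $(b_n^t)^2=(1-\bar v_n^t)(1-a_n^t)$. This randomization turns a forecast with error $v_n^t$ into one with error $\bar v_n^t$.

We say that a limit holds <u>at typical sites</u> if it holds uniformly outside a set of $o(M)$ sites.

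**Lemma 4.** Assume the hypotheses of Theorem 1, and fix the grid, $L$, $t$ and $\eta>0$. The functions $\psi$ in (8) can be chosen bounded, Lipschitz and independent of $M$, so that there are random variables $U_n^t$ with

$$\limsup_{M\to\infty}\frac1{2N}\sum_nE(\hat U_n^t-U_n^t)^2\le\eta. \tag{9}$$

At typical sites, each joint moment of $(X_n,\zeta_n,U_n^t)$ differs by $o(1)$ from that of $(X,\zeta,U_v)$ with $v=v_n^t$.

## IV. EXPLICIT BOUNDS AND EXAMPLES

### Comparison with Missing Data

If $Q$ is a point mass, the outliers are recognized and amount to missing data. Let $p=1-\varepsilon$ and $h=-p\log p-\varepsilon\log\varepsilon$. Let $x(u)$ be the quantile function of $\nu$, and define the trimmed geometric mean

$$S_\varepsilon=\exp\Big\{\frac1p\int_\varepsilon^1\log x(u)\,du\Big\}.$$

**Theorem 3.** For a point mass $Q$, the solution of (5) is the number $e_0$ given by

$$p\log e_0=\inf_{s>0}\{G(s)-p\log s\}-h. \tag{10}$$

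For every $Q$,

$$S_\varepsilon\exp(-h/p)\ \le\ e_0\ \le\ e(\nu,Q)\ \le\ e_0\exp(2h/p)\ \le\ S_\varepsilon\exp(2h/p).$$

Thus, for diffuse processes, deep spectral valleys of total measure less than $\varepsilon$ improve prediction by at most a factor depending on $\varepsilon$. For related information rates with missing data, see Tulino et al, [21].

### Diffuse Processes with a Prescribed Spectral Distribution

Let $\nu$ be any law with mean one and compact support in $(0,\infty)$. Let $q$ be a nondecreasing function, bounded between positive constants, that maps the standard Gaussian law to $\nu$. With independent fair signs $\alpha_k$, put

$$\rho_M(\theta)=\sqrt{2/M}\sum_{k=1}^M\alpha_k\cos k\theta,\qquad f_M=q(\rho_M)\Big/\int q(\rho_M)\frac{d\theta}{2\pi}.$$

**Theorem 4.** For almost every choice of signs, these spectral densities define a diffuse sequence with limiting distribution $\nu$.

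## V. CONCLUSIONS

For diffuse Gaussian processes, prediction from an infinite contaminated past reduces to the scalar equation (5), and the prediction game reduces to maximizing its solution over $Q$. The outliers need no symmetry or moments, and their frequency may exceed one half.

The results are limits as $M\to\infty$. They do not give the error of a fixed low-order autoregression, and they do not cover dependent outliers. The errors in Theorems 1 and 2 refer to predictors that use no clean data. The explicit operations (8) do use a clean start, and we make no claim about the cost of computing a good predictor without one.

## APPENDIX

### Proof of Lemma 1

Observing $U_v$ is equivalent to observing $X$ in Gaussian noise of precision $s=1/v-1$. We use two facts about this experiment, valid for any input with finite variance. The mutual information has $s$-derivative equal to half the mmse, [7]. The mmse is continuous, and its $s$-derivative is minus the expected squared conditional variance, [8].

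Applying these facts conditionally on $Y$ gives

$$\frac d{ds}[-\log v-J(v)]=m,\qquad \frac{dm}{ds}\le-m^2.$$

The first relation is (3). The second shows that $\Gamma=1/m-1-s$ is nondecreasing in $s$.

The conditional laws of $X$ given $Y$ and given $(Y,U_v)$ are equivalent, so (A) gives $m>0$. If $E\{X|Y\}$ vanished, $X$ would be orthogonal to every $E\{\psi(Y)|X\}$, contrary to (B). Hence $\Gamma(1)>0$. ∎

### Proof of Lemma 2

(a) Let $\mathcal C(\cdot)$ be the relative entropy of a joint law with respect to the product of its marginals, where $X_{\le0}$ counts as one variable. The quantities below are finite, by data processing and $f_M\ge c$. The chain rule gives

$$C_N:=\mathcal C(X_{\le0},Y_1,\dots,Y_N)=\sum_{n=1}^NI_n.$$

Let $\mathcal G=(X_{\le0},Y_2,\dots,Y_N)$. Then $C_N=\mathcal C(\mathcal G)+I(Y_1;\mathcal G)$. Computing $\mathcal C(X_{\le0},X_1,Y_2,\dots,Y_N)$ in two ways, and using stationarity, we get

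$$I(X_1;X_{\le0})+C_{N-1}=\mathcal C(\mathcal G)+I(X_1;\mathcal G).$$

Subtraction gives $I(X_1;X_{\le0})-I_N=I(X_1;\mathcal G)-I(Y_1;\mathcal G)=I_N'$. Finally, $2I(X_1;X_{\le0})=-\log\sigma_M^2$.

(b) Monotonicity and $I_N\ge I_\infty$ follow from stationarity and data processing. Since $\Sigma_N\ge c$,

$$NI_N\le C_N\le NI_\infty+I(X_1^N;X_{\le0})=NI_\infty+\tfrac12\log\frac{\det T_N}{\det\Sigma_N}\le NI_\infty+\frac{N\tau_N}{2c}.$$

(c) The left side is $\|PX\|_2$, where $P=E\{\cdot|\mathcal F'\}-E\{\cdot|\mathcal F\}$ is an orthogonal projection. We have $PE\{\psi(Y)|X\}=P\psi(Y)$, and Pinsker's inequality bounds $\|P\psi(Y)\|_2$ by the last term. ∎

### Proof of Lemma 3

*An approximate fixed point.* Take a grid of $r$ points with mesh at most $\delta$. By (6), choose $L$ so that $(1+\Gamma(c))\tau_{\lceil N/r\rceil}\le\delta$ for large $M$. By (1), choose $\kappa$ so that $(r+1)\omega_M(\kappa)\le\delta$ for large $M$.

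For $t\ge1$, the profile $\gamma^t$ is determined by $r$ positions in $[0,N]$. These are the numbers of sites of $[1,N]$ at which $\bar v^{t-1}_n$ is at most each grid point. They are nondecreasing in $t$. Hence there is a $t$ with $2\le t\le t_0=\lceil rL/\kappa\rceil+2$ at which none has moved by more than $\kappa M$ since stage $t-1$.

Moving the positions one at a time preserves monotonicity of the profile, so $v_n^{t-1}-v_n^t\le\delta$. Write $\gamma=\gamma^t$, $v_n=v_n^t$ and $\bar v_n=\bar v_n^{t-1}$. Then

$$\gamma_n=\Gamma(\bar v_n),\qquad|\bar v_n-v_n|\le2\delta\qquad(1\le n\le N). \tag{11}$$

A shift of $\gamma$ by $k\le\kappa M$ moves the $r$ positions and the boundary of the clean data. Hence $v_{n+k}-v_n\le\delta$.

*Shifting the profile.* For a profile $\beta$, let $p_j(\beta)$ be the conditional variance of $X_j$ given the observations at sites below $j$. Let

$$F(\beta)=\sum_{j\ge1}\log(1+\beta_jp_j(\beta)).$$

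This is twice the information about the nominal process carried by the observations at positive sites, given the other observations. By the chain rule with site $k\ge1$ taken last, changing only $\beta_k$ from $a$ to $b$ adds $\log[(1+bv_k(\beta))/(1+av_k(\beta))]$ to $F$.

Let $\gamma^{[k]}_j$ equal $\gamma_j$ for $j\le k$ and $\gamma_{j-1}$ for $j>k$. As $k$ decreases from $N+1$ to $0$, these profiles pass from $\gamma$ to its shift, one site at a time. Put $\tilde v_k=v_k(\gamma^{[k]})$. Then $v_{k-1}\le\tilde v_k\le v_k$ and $\tilde v_{N+1}=v_{N+1}$.

Truncate all these profiles at a finite level $s\ge0$. Stationarity and the classical formula, applied to the process in white noise, give

$$F(\gamma^{[0]}\wedge s)-F(\gamma\wedge s)=G_M(s).$$

Telescoping, we obtain

$$G_M(s)=\sum_{k=1}^{N+1}\log\frac{1+(\gamma_{k-1}\wedge s)\,v_k(\gamma^{[k]}\wedge s)}{1+(\gamma_k\wedge s)\,v_k(\gamma^{[k]}\wedge s)}.$$

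Let $D(s)$ be the same sum with $\tilde v_k$ in place of $v_k(\gamma^{[k]}\wedge s)$. Each term is nondecreasing in that variance, and the variance decreases to $\tilde v_k$ as $s\to\infty$. So, for each $M$,

$$D(s)\le G_M(s),\qquad \lim_{s\to\infty}[G_M(s)-D(s)]=0. \tag{12}$$

For $1\le n\le N+1$ and $\gamma_n\le s\le\gamma_{n-1}$, summation by parts gives

$$D(s)=\log(1+s\tilde v_n)+\sum_{k=n}^N\int_{\tilde v_k}^{\tilde v_{k+1}}\frac{\gamma_k\,dv}{1+\gamma_kv}.$$

In the $k$th integral, $|v-\bar v_k|\le3\delta$. Let $\delta'$ be the modulus of continuity of $\Gamma$ on $[c,1]$ at $3\delta$. Then (3) and (11) give

$$\big|D(s)-\log(1+s\tilde v_n)-J(\tilde v_n)+J(v_{N+1})\big|\le\delta'. \tag{13}$$

Let $s\to\infty$ with $n=1$. Since $G_M(s)-\log s\to\log\sigma_M^2$ and $|\tilde v_1-v_1|\le\delta$, we obtain (c) for small $\delta$.

Put $k(s)=\inf_v\{J(v)+\log(1+sv)\}$. By (12) and (13),

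$$J(v_{N+1})\ge k(s)-G_M(s)-\delta'\quad\text{for all }s\ge0. \tag{14}$$

*The reverse inequality.* The profile has a constant value $s\le\Gamma(c)$ on some $\ell\ge N/r$ consecutive sites of $[1,N]$. Let $n$ be the last of them. Then $D(s)=F(\gamma^{[n]})-F(\gamma)$.

Compare the two sums that define $F$. Their first $n$ terms agree. For $j>n$ we have $p_{j+1}(\gamma^{[n]})\ge p_j(\gamma)$, because $\gamma^{[n]}$ is at most the shift of $\gamma$. Hence $D(s)\ge\log(1+sp_{n+1}(\gamma))$.

Let $p_j'$ be the conditional variance of $X_j$ given $X_{\le0}$ and observations of precision $s$ at $1,\dots,j-1$. It is nondecreasing in $j$, and $p_{n+1}(\gamma)\ge p'_{\ell+1}$. Therefore

$$D(s)\ge\frac1\ell\log\det(1+s\Sigma_\ell)\ge\frac1\ell\log\det(1+sT_\ell)-s\tau_\ell\ge G_M(s)-\delta.$$

The last step holds because finite-past prediction errors are at least the infinite-past error.

Since $s=\Gamma(\bar v_n)$, Lemma 1 shows that the infimum defining $k(s)$ is attained at $\bar v_n$. The function being minimized is $1/c$-Lipschitz on $[c,1]$. So (13) gives

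$$J(v_{N+1})\le k(s)-G_M(s)+\delta+\delta'+3\delta/c.$$

Together with (14) and the uniform convergence of $G_M$, this proves (b). Taking $\delta$ small enough completes the proof. ∎

### Two Lemmas on Graph Sums

Consider a loopless multigraph with a matrix on each edge and a weight vector at each vertex. Its <u>sum</u> is the sum, over all assignments of indices to the vertices, of the product of the corresponding entries and weights. Matrix norms are operator norms unless marked otherwise, and weights carry the supremum norm.

**Lemma 5.** Let the graph be connected and bridgeless.

(a) If the index of one vertex is held fixed, the sum is bounded in absolute value by the product of all the norms.

(b) Suppose that some edge lies in no cut of two edges. Then the full sum is bounded by the number of indices, times the largest absolute entry on that edge, times the product of the other norms.

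*Proof.* Part (a) is the argument of [17]. A terminal block of the graph, away from the fixed vertex $o$, can be summed into a weight at its cut vertex. By induction, it suffices to treat a graph without cut vertices.

Choose an edge $ox$. By [12], the vertices can be ordered from $o$ to $x$ so that every other vertex has an earlier and a later neighbor. Let the chosen edge lead from $x$ to a final copy of $o$. Each vertex other than $o$ then has $a\ge1$ incoming and $b\ge1$ outgoing edges. If its weight is $w$, associate with it the map $e_j^{\otimes a}\mapsto w_je_j^{\otimes b}$, which sends all other basis tensors to zero. This map has norm $\|w\|_\infty$. The sum is a matrix element, between unit vectors, of a composition of these maps and the edge matrices, each tensored with identities. This proves (a).

For (b), fix the index at one end of the edge, and regard the entries of the edge as a weight at its other end. The remaining graph is connected and bridgeless. Apply (a), and sum over the fixed index. ∎

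Call a sequence of $2N\times2N$ matrices <u>negligible</u> if their norms are bounded and their squared Hilbert–Schmidt norms are $o(M)$. This property survives multiplication by matrices of bounded norm.

By <u>Gaussian fields</u> we mean finitely many centered, jointly Gaussian vectors whose covariance matrices have bounded norm. The <u>Wick product</u> of centered variables, Gaussian or not, is defined by the usual polynomial formula in terms of their covariances.

**Lemma 6.** Let $u^0=0$ and $u^t=A^tH^t$, where $A^t$ has bounded norm and entries that tend to zero uniformly. Suppose that $H_n^t$ is obtained by centering a linear combination of Wick products of $u_n^{t-1}$ and Gaussian fields at site $n$. Suppose that the degrees of these products are bounded and at least two, and that the coefficients are bounded. Then, for each fixed $t$:

(a) $\mathrm{Cov}(H^t,W)$ is negligible for every Gaussian field $W$.

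(b) Up to a negligible matrix, $\mathrm{Cov}(H^t)$ is given by the Gaussian rule, which pairs every factor of one Wick product with a factor of the other. Its norm is bounded.

(c) Each joint cumulant of order at least three of $u_n^t$ and Gaussian fields at $n$ is uniformly bounded, and tends to zero at typical sites.

*Proof.* By induction on $t$, the covariance matrices of the earlier fields have bounded norm.

*Expansion.* Regard each argument of a cumulant as a row, and its factors as legs. The formula of Leonov and Shiryaev, [13], writes a cumulant of products as a sum over the partitions of the legs that connect all rows. Each partition contributes the product of the cumulants of its blocks. Blocks of size one vanish here. By inclusion and exclusion, the use of Wick products removes exactly those partitions that have a two-element block inside one row.

We expand a block $\beta$ whose legs are attached to vertices carrying their site indices. Each leg $u_j^s=\sum_yA^s_{jy}H_y^s$ becomes a <u>tree edge</u> to a new child vertex, and the child carries the legs of one Wick product in $H^s_y$. Each Gaussian leg stays at its vertex and forms a row by itself. We apply the partition formula to these rows. Pairs become edges that carry covariance matrices, and larger blocks are expanded again. Larger blocks with only Gaussian legs vanish. The procedure terminates because $s$ decreases, and it creates no loops.

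Let $S_\beta$ be the set of all vertices created in expanding $\beta$. Since each partition connects its rows, induction gives:

(∗) $S_\beta$ is connected. Exactly $|\beta|$ edges leave it, one to the vertex of each leg of $\beta$.

For (c), start from a root $o$ that carries all the arguments of the cumulant. For (a) and (b), take matrices $B_1,B_2$ of bounded norm, and expand

$$\mathrm{Cov}((B_1H^t)_n,(B_2W)_n)\quad\text{or}\quad\mathrm{Cov}((B_1H^t)_n,(B_2H^t)_n)$$

in the same way. In these two cases the root has degree two, and its tree edges carry the matrices $B_i$. Every non-root vertex has degree at least three.

*Boundedness.* The tree edges span the graph, so no other edge is a bridge. Each child $y$ shares a block with another row. This gives a path that avoids the parent edge of $y$ and ends at a vertex outside the subtree of $y$. Hence no tree edge is a bridge either.

Lemma 5(a) now gives the uniform bound in (c). With $B_1,B_2$ of rank one, it gives the norm bounds in (a) and (b).

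*The leading diagrams.* Suppose that every tree edge lies in a cut of two edges. We show that the diagram is a term of the Gaussian rule in (b).

Call two vertices equivalent if no such cut separates them. Identify equivalent vertices and delete loops. The quotient is bridgeless, and no two of its nodes are joined by three edge-disjoint paths. It is therefore a cactus: each edge lies on exactly one cycle. If it has $d+1$ nodes, it has at most $2d$ edges, with equality only when all cycles have length two. All tree edges survive in it.

No non-root vertex $x$ forms a class by itself. Otherwise $x$ would lie on two cycles of the cactus. There would then be a set $S$ of vertices, not containing the root, whose only outgoing edges are two edges to $x$. All vertices of $S$ descend from $x$, and one is a child of $x$, created from a block $\beta$ with $|\beta|\ge3$. By (∗), $S_\beta\subset S$. The legs of $\beta$ sit at vertices no deeper in the tree than $x$, and these vertices lie in $S\cup\{x\}$. So all the legs sit at $x$. This gives three edges from $S$ to $x$, a contradiction.

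There are thus at least $2d$ non-root vertices, and as many tree edges. Equality must hold throughout. The root is alone in its class, the other classes are pairs, all cycles have length two, and all edges of the cactus are tree edges.

By (∗), removing the root leaves a connected graph. So the root lies on just one cycle, and it has exactly two children $x,x'$, which form a class. A block $\beta$ of three or more of their legs would give a connected set $S_\beta$ joined to this class by three or more edges. That is impossible in a cactus. Hence all legs of $x$ are paired with legs of $x'$, as claimed.

*The other diagrams.* Each remaining diagram has a tree edge that lies in no cut of two edges. This edge does not meet a root of degree two, so it carries some $A^s$. By Lemma 5(b), the full sum is $o(M)$.

Placing suitable signs as a weight at the root proves (c). For (a) and (b), let $E$ be the matrix that the diagram contributes to the covariance. We have shown that $E$ has bounded norm and that $\mathrm{Tr}(B_1EB_2^T)=o(M)$. Take $B_1$ to be the identity and $B_2=E$. ∎

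### Proof of Lemma 4

*The matrices.* We have $K_{nn}=v_n/(1+\gamma_nv_n)$, which is bounded below and is 1-Lipschitz in $v_n$. So $A^t$ has bounded norm. For $j\neq n$, revealing $X_j$ lowers $K_{nn}$ by $K_{nj}^2/K_{jj}$. Hence $K_{nj}^2\le\omega_M(\kappa)$ whenever $\kappa M\ge1$. By (1), the off-diagonal entries of $K^t$, and all entries of $A^t$, tend to zero uniformly. The profile $\gamma=0$ gives the same conclusion for the off-diagonal entries of $T_{2N}$.

*A polynomial recursion.* In the scalar model, define

$$\psi_v(Y,U_v)=\frac{E\{X|Y,U_v\}}{m(v)}-\frac{U_v}v.$$

Then

$$W_v:=\psi_v(Y,U_v)-\Gamma(v)X=\frac{E\{X|Y,U_v\}-X}{m(v)}-\frac{U_v-X}{v}.$$

By the orthogonality of estimation errors, $W_v$ is centered, is uncorrelated with $X$ and $U_v$, and has variance $1/m-2/v+1/v=\Gamma(v)$.

Truncating and rescaling its Hermite expansion, we can approximate $W_v$ in $L^2$ by a polynomial $P_v(X,U_v,\zeta)$ with the same three properties. Such a polynomial is a multiple of $\zeta$ plus Wick products of degree at least two. When $v=1$, it does not involve $U_v$.

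Fix polynomials $P_v^t$ of this kind for all stages and grid points. Let $w^0=0$, and define

$$U^t=\mu+A^t(\Lambda^t(X-\mu)+w^t),\qquad \bar U_n^t=a_n^tU_n^t+b_n^t\xi_n^t.$$

For $n\le N$, obtain $w_n^{t+1}$ from $P^t_{\bar v_n^t}(X_n,\bar U_n^t,\zeta_n)$ by forming its Wick products with the actual covariances and subtracting the mean. For $n>N$, let $w_n^{t+1}=0$.

Then $w^t$ is a diagonal matrix times $\zeta$, plus a field $H^t$, and $U^t$ is a Gaussian field plus $A^tH^t$. So Lemma 6 applies. We claim that, up to negligible matrices,

$$\mathrm{Cov}(w^t)=\Lambda^t,\qquad \mathrm{Cov}(w^t,X)=\mathrm{Cov}(w^t,\mu)=0,\qquad\mathrm{Cov}(w^t,\zeta)\text{ is diagonal}. \tag{15}$$

This is trivial for $t=0$. Assume it at stage $t$, and drop the superscript. Let $\Theta=\mathrm{diag}(v_n/K_{nn})$ and $\Delta=\mathrm{diag}(v_n)$. Then $A=\Theta K-\Delta$ and

$$X-U=\Theta K\Sigma^{-1}(X-\mu)-Aw.$$

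Up to negligible matrices, it follows that

$$\mathrm{Cov}(X-U,X)=\Theta K,\qquad \mathrm{Cov}(X-U)=\Theta K\Theta-\Theta K\Lambda\Delta-\Delta\Lambda K\Theta+\Delta^2\Lambda,$$

and that $\mathrm{Cov}(U,\zeta)$ is $A$ times a diagonal matrix. Both displayed matrices have diagonal entries $v_n$, and $A$ has zero diagonal. With Lemma 6(c), this proves the assertion about moments at stage $t$. All moments are bounded, even at exceptional sites.

The same formulas show that every covariance matrix among $X,\bar U^t,\zeta$ has uniformly small off-diagonal entries, up to a negligible matrix. An entrywise product of two or more such matrices therefore has a negligible off-diagonal part. By Lemma 6(b), $\mathrm{Cov}(H^{t+1})$ is diagonal up to a negligible matrix, and its diagonal agrees with the scalar model at typical sites. With Lemma 6(a), this proves (15) at stage $t+1$. It also follows that $w_n^{t+1}-P^t_{\bar v^t_n}(X_n,\bar U_n^t,\zeta_n)$ tends to zero in $L^2$ at typical sites.

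*Return to the data.* We use the following remark here and below. Suppose that $(X,\zeta,U)$ converges in law while the law of $(X,\zeta)$ stays fixed. Then any fixed measurable function of $(X,\zeta)$, such as $Y$, may be included in the convergence. This follows by approximating the function in probability by continuous ones.

We prove (9) by induction on $t$, for all $\eta$ at once. At $t=0$, both vectors equal $\mu$.

For the step to $t+1$, first choose each $P^t_v$ within $\delta$ of $W_v$ in $L^2$. Choose a bounded Lipschitz $\psi_v^t$ within $\delta$ of $\psi_v$ in $L^2$. Let $\lambda$ bound the Lipschitz constants over the grid. Next, choose all earlier stages so that (9) holds at stage $t$ with tolerance $\delta^2/\lambda^2$.

Convergence of moments to Gaussian moments implies convergence in law. The remark and the moment bounds therefore give

$$\limsup_{M\to\infty}\frac1{2N}E\|\hat R^{t+1}-\Lambda^{t+1}X-w^{t+1}\|^2\le(3\delta)^2.$$

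Applying $A^{t+1}$ to this vector gives $\hat U^{t+1}-U^{t+1}$. The norm of $A^{t+1}$ is bounded independently of $\delta$, so (9) follows. ∎

### Proof of Theorem 1

Apply Lemma 3 with a given $\eta$. Apply Lemma 4, for each $t\le t_0$, with a tolerance much smaller than $\eta^2\kappa/L$. For large $M$, there are typical sites $n'\in[1,\kappa M]$ and $n\in(N,N+\kappa M]$ at which $\hat U^t$ and $U^t$ are within $\eta$ in $L^2$.

Now let $\eta$ tend to zero slowly enough with $M$. Then $\tau_N\to0$, and $v_{N+1}\to e$ by Lemma 3(b). It suffices to work along subsequences on which $v_1$ tends to a limit $a$. Writing $\hat U$ for $\hat U^t$, we obtain from Lemma 3(a) that

$$(X_n,\zeta_n,\hat U_n)\Rightarrow(X,\zeta,U_e),\qquad(X_{n'},\zeta_{n'},\hat U_{n'})\Rightarrow(X,\zeta,U_a),\qquad E(X_n-\hat U_n)^2\to e. \tag{16}$$

Both statistics are functions of $X_{\le0}$, $Y_1^N$ and the independent variables $\xi$. By data processing and stationarity,

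$$I(Y_n;\hat U_n)\le I_n\le I_N,\qquad I(X_{n'};\hat U_{n'}|Y_{n'})\le I_N'.$$

Relative entropy is jointly lower semicontinuous under weak convergence. This applies to the conditional information as well. Its reference law is obtained by resampling $X$ given $Y$ with a fixed kernel, and that law converges by the remark in the last proof. Hence

$$\liminf2I_N\ge J(e),\qquad\liminf2I_N'\ge-\log a-J(a).$$

By Lemmas 2(a) and 3(c), the quantity $2I_N+2I_N'$ converges to the sum of these two lower bounds. Therefore $2I_N\to J(e)$. Lemma 2(b) gives $2I_\infty\to J(e)=\Phi$, and also $2I_n\to J(e)$.

Let $\mathcal F=\sigma(Y_{<n})$ and $\mathcal F'=\sigma(Y_{<n},X_{\le0},\xi)$. Then $I(Y_n;\mathcal F'|\mathcal F)=I_n-I_\infty\to0$. By Lemma 2(c) and (B),

$$e_M-\mathrm{mmse}(X_n|\mathcal F')\to0. \tag{17}$$

Let $[\cdot]$ be a quantizer with finitely many intervals, whose endpoints are not atoms of $U_e$. By (16),

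$$\mathrm{mmse}(X_n|[\hat U_n])\to\mathrm{mmse}(X|[U_e]),\qquad\limsup I(Y_n;\mathcal F'\,|\,[\hat U_n])\le I(Y;U_e)-I(Y;[U_e]).$$

As the quantizer is refined, the two right sides tend to $e$ and to $0$. A second use of Lemma 2(c) and (B) gives $\mathrm{mmse}(X_n|\mathcal F')\to e$. With (17), this proves the theorem. ∎

### Proof of Theorem 2

We first show that $e_M^*=\sup_Qe_M(Q)$ for each $M$. Clearly, $e_M^*\ge\sup_Qe_M(Q)$.

By [1], [18], there is a single sequence of estimates, based on $Y_{-n}^{-1}$, that converges weakly almost surely to the conditional law of $Y_0$ given $Y_{<0}$, for every real stationary ergodic process. Our observations are ergodic, because the nominal process is mixing.

Let $\psi$ be clipping at $\pm\lambda$. Estimate the conditional mean of $\psi(Y_0)$ in this way, subtract the sample mean of $\psi(Y_j)$, and divide by $1-\varepsilon$. For every $Q$, the result converges boundedly to $E\{\psi(X_0)|Y_{<0}\}$. By stationarity, this gives predictors whose limiting error is at most $e_M(Q)+E(X-\psi(X))^2$. Letting $\lambda\to\infty$ proves the equality.

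Theorem 1 now gives $\liminf e_M^*\ge e(\nu,Q)$ for every $Q$.

For the converse, take a subsequence that realizes $\limsup e_M^*$, and laws $Q_M$ with $e_M(Q_M)\ge e_M^*-1/M$. Apply $\tanh$ to all observations. Along a further subsequence, the transformed outlier laws converge to a law on $[-1,1]$.

The limiting observation satisfies (A) and (B). Outliers at atoms are recognized almost surely. So any atoms at $\pm1$ can be moved to an interior point without changing $J$. The solution of (5) for the limit is thus $e(\nu,Q^*)$, for some law $Q^*$ on the real line.

Couple the transformed outliers through their quantile functions, so that they converge in $L^2$. Run the operations (8), designed for the limit, on the data generated by $Q_M$. For each fixed choice of parameters, these operations are Lipschitz in the Euclidean norm, uniformly in $M$. Hence (9) remains valid for these data. As in (16), we get

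$$\limsup\mathrm{mmse}(X_n|\mathcal F')\le e(\nu,Q^*).$$

Lemma 2(b) is uniform in $Q$, and so are the bounds on the clipping functions that verify (B). Hence (17) holds for $Q_M$ as well. It follows that $\limsup e_M^*\le e(\nu,Q^*)$. This proves the limit and shows that $Q^*$ attains the maximum. ∎

### Proof of Theorem 3

For a point mass, $J(v)=-p\log v$. The minimum of $-p\log v+\log(1+sv)$ over all $v>0$ equals $p\log s+h$, and it is attained at $v=p/(\varepsilon s)$. This value of $v$ is admissible when $s\ge p/\varepsilon$.

For smaller $s$, the constrained minimum is at $v=1$. The resulting expression $\log(1+s)-G(s)$ is nondecreasing in $s$, by Jensen's inequality applied to $G'$. So these values of $s$ do not affect the supremum in (4), with or without the constraint. This proves (10).

We have $G(s)\ge\int_\varepsilon^1\log(sx(u))\,du=p\log s+p\log S_\varepsilon$. In the other direction, take $s=p/(\varepsilon x(\varepsilon))$. Then $1+sx(u)\le sx(u)/p$ for $u\ge\varepsilon$, and $1+sx(u)\le1/\varepsilon$ for $u<\varepsilon$. Thus $G(s)\le p\log s+p\log S_\varepsilon+h$. It follows that $S_\varepsilon\exp(-h/p)\le e_0\le S_\varepsilon$.

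Revealing the outlier times reduces any $Q$ to a point mass. So $e_0\le e(\nu,Q)$, by Theorem 1 applied to the processes of Theorem 4.

Finally, $I(Y;U_v)\le I(Y,V;U_v)\le I(Y;U_v)+h$. This gives $-p\log v-2h\le J(v)\le-p\log v$. Hence

$$-p\log e(\nu,Q)\ge\Phi\ge-p\log e_0-2h.\qquad∎$$

### Proof of Theorem 4

*Concentration.* Consider a deterministic set of tuples $(k_1,\dots,k_d)$ with $0<|k_i|\le M$ and $\sum k_i=0$. Let $S$ be $(2M)^{-d/2}$ times the sum of $\prod_i\alpha_{|k_i|}$ over this set.

Two tuples contribute to the variance of $S$ only if their $2d$ absolute values can be matched in equal pairs, with some pair joining the two tuples. The condition that the first tuple sums to zero then determines one of the $d$ free values. So the variance is $O(1/M)$.

By Bonami's inequality, the $L^b$ norm of a polynomial of degree $d$ in independent signs is at most $(b-1)^{d/2}$ times its $L^2$ norm, for $b\ge2$. By the Borel–Cantelli lemma, $S-ES\to0$ almost surely, uniformly over any polynomially many such sets.

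In particular, the moments of $\rho_M(\theta)$ converge almost surely to the limits of their expectations. Those limits count pairings, and are the standard Gaussian moments. So the distribution of $f_M$ tends to $\nu$, and the normalizing constant tends to one.

Polynomials are dense in every Gaussian $L^b$ with $b<\infty$. Hence each bounded monotone function of $\rho_M$ can be approximated in $L^b(d\theta)$, for all large $M$, by a fixed polynomial in $\rho_M$. A polynomial of degree $d$ in $\rho_M$ has no frequencies beyond $dM$. This proves the second condition in (1).

*Products of convolutions and projections.* Let $T(g)$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $g$. Let $P_a$ be the projection onto the sites $j\le a$, where $a=\pm\infty$ is allowed. For an operator $W$, let $|W|_\kappa^2$ be the supremum of $\sum_{j\in B\setminus\{n\}}W_{nj}^2$ over all $n$ and all intervals $B$ of at most $\kappa M$ sites. Consider the products

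$$W=T(g)P_{a_1}T(g)\cdots P_{a_{d-1}}T(g).$$

For each fixed $d$, we claim that almost surely

$$\lim_{\kappa\to0}\limsup_{M\to\infty}\ \sup_{a_1,\dots,a_{d-1}}|W|_\kappa=0. \tag{18}$$

First let $g=\rho_M$, and translate so that $n=0$. Each sum $\sum_{j\in B\setminus\{0\}}W_{0j}^2$ has the form $S$, with $2d$ steps, and only polynomially many such sums are distinct. For $j\ne0$ we have $EW_{0j}^2=O(1/M)$. Indeed, after the steps are matched in pairs, the condition that the first $d$ steps sum to $j$ is either impossible or determines one free value. The expected sums are therefore $O(\kappa)$, and (18) follows.

The claim extends by linearity to polynomials in $\rho_M$. By M. Riesz's theorem, the $P_a$ act with uniformly bounded norms on $L^b(d\theta)$, for each $1<b<\infty$. By Hölder's inequality, each row of $W$ thus depends continuously in $\ell^2$ on $g\in L^{2d}$. The continuity is uniform in the row, in the $a_i$, and on bounded sets of symbols. So (18) extends to bounded monotone functions of $\rho_M$.

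*The first condition in (1).* Write $X$ as $X'$ plus independent white noise of variance $c/2$. A nonincreasing profile $\gamma$ for $X$ corresponds to the nonincreasing profile $\gamma'=(1/\gamma+c/2)^{-1}\le2/c$ for $X'$. The conditional covariance of $X'$ is

$$K'=\Big[T\Big(\frac1{f_M-c/2}\Big)+\mathrm{diag}(\gamma')\Big]^{-1}.$$

The operator in brackets has its spectrum in a fixed compact subset of $(0,\infty)$. So $K'$ is uniformly approximable in norm by polynomials in that operator. Its symbol $1/(f_M-c/2)$ is uniformly $o(1)$ away from a fixed bounded monotone function of $\rho_M$. Its diagonal term is a mixture of the $P_a$, with total mass at most $2/c$. By (18),

$$\lim_{\kappa\to0}\limsup_{M\to\infty}\sup_\gamma|K'|_\kappa=0.$$

Revealing $X'$ exactly on $B\setminus\{n\}$ lowers $K'_{nn}$ by at most $\|K'^{-1}\|\,|K'|_\kappa^2$. Revealing $X$ there lowers it by no more. Finally,

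$$v_n(\gamma)=c/2+(1/K'_{nn}-\gamma_n')^{-1},$$

and the derivative of this expression in $K'_{nn}$ is at most $(1+2/c)^2$ on the relevant range. This proves the first condition in (1). ∎
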